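# Scored Sieves: Optimal Data-Dependent Bounds for Submodular Maximization on a Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one-pass algorithms for monotone submodular maximization under a cardinality constraint $k$, with approximation factors that depend on the objective and hold for every arrival order. They store $O_\varepsilon(k)$ elements and come within $\varepsilon$ of the following factors:

- $1-c/2$ for every objective of curvature at most $c$;
- $1-(1+1/\ell)^{-\ell}$ for saturated coverage in which no element fills more than $1/\ell$ of a cap;
- an explicit constant $\alpha_\varphi$ for feature-based objectives built from a concave function $\varphi$.

For the square-root objective used in news and video summarization, $\alpha_\varphi\approx0.605$ is a moment of a Dickman distribution. Each factor is optimal, since exceeding it by $\varepsilon$ takes $\Omega(\varepsilon^2n/k^3)$ bits on streams of length $n$. The data-dependent bound of Zhou and Bilmes exceeds $1/2$ only for favorable thresholds and orders. Our results need neither condition.

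## 1 Introduction

A large collection of sentences or video frames can often be represented by a few of its members. The usual way to choose them is to maximize a score $f:2^V\to\mathbb R$ with diminishing returns. Write $f(v|A)=f(A\cup v)-f(A)$ for the marginal gain of $v$. The function $f$ is *submodular* if
$$f(v|A)\ge f(v|B)\qquad\text{whenever }A\subseteq B\text{ and }v\notin B.$$
Throughout, $f$ is also monotone and $f(\emptyset)=0$. The problem is
$$\mathrm{OPT}=f(S^*)=\max_{S\subseteq V,\ |S|\le k}f(S).\tag{1}$$
With access to all of $V$, the greedy algorithm attains the factor $1-1/e$ [2].

In the streaming setting, the elements $v_1,v_2,\dots$ arrive once, in an adversarial order, and only a few can be stored. A summary may be requested after any number $n$ of arrivals. It is then compared with the optimum of (1) on $V=\{v_1,\dots,v_n\}$. Over all submodular functions, the best possible factor is $1/2$. Objectives used in practice have more structure, and this paper determines how much that structure is worth.

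### 1.1 Related Work

Thresholding accepts an element when its marginal gain is large enough. With several thresholds in parallel it gives $1/2-\varepsilon$ [3], and $O(k/\varepsilon)$ stored elements suffice [4]. Swapping gives $1/4$ deterministically with $k$ stored elements [5]. Branching gives $k/(2k-1)-\varepsilon$ with memory exponential in $k$ [6].

The stream clipper of Zhou and Bilmes [1] selects elements with gain at least $\tau^+$, buffers those with gain above $\tau^-$, and finishes greedily from the buffer. Suppose it selects $S_n$ during the pass and rejects $k_n$ optimal elements. Their main theorem bounds its value from below by
$$(1-e^{-a})(\mathrm{OPT}-k_n\tau^-)+e^{-a}|S_n|\tau^+,\qquad a=\frac{k-|S_n|}{k-k_n}.\tag{2}$$
This yields factors in $[1/2,1-1/e]$ under conditions on the thresholds and the order, one of which is that the buffer stays small. Their experiments use a sum of square roots of modular functions.

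On the hardness side, Feldman, Norouzi-Fard, Svensson and Zenklusen [7] show that $1/2+\varepsilon$ needs $\Omega(\varepsilon n/k^3)$ memory for general objectives. Any constant improvement with small memory must therefore depend on the objective or on the order. Random order allows $1-1/e-\varepsilon$ [9]. Optimal worst-case factors under matroid and knapsack constraints were recently found in [8].

Structured objectives are well understood in other models. Offline, curvature $c$ allows $1-c/e$ [10], and concave coverage allows the Poisson concavity ratio [11]. Konda et al. [12] obtain $1-c/2$ for one round of best responses in resource allocation games, where each agent chooses from its own known menu. The constant $1-(1+1/\ell)^{-\ell}$ is familiar from online $b$-matching [13], and Devanur and Jain [14] treat online allocation of divisible items with concave returns.

For problem (1) in one adversarial pass with $O_\varepsilon(k)$ memory, we know of no earlier constant above $1/2$ for the classes studied here. The exception is the factor $1-c$, obtained by keeping the $k$ best singletons.

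### 1.2 Our Approach

We apply thresholds to a *score* that is smaller than the marginal gain. The difference stays in the solution as a reserve, which pays for optimal elements that are rejected. This gives the following factors, up to $\varepsilon$.

| Objective | Previously, for every order | This paper (optimal) |
|---|---|---|
| Any $f$ of curvature at most $c$ | $\max\{1/2,\,1-c\}$ | $1-c/2$ |
| Saturated coverage, affinities at most $1/\ell$ of the cap | $1/2$ | $1-(1+1/\ell)^{-\ell}$ |
| Square-root features, as in [1] | $1/2$ | $\approx0.605$ |
| Feature-based with concave $\varphi$ (Section 2.1) | $1/2$ | $\alpha_\varphi$, defined in (3) |

On a favorable order, (2) can exceed these worst-order guarantees, and running stream clipper alongside our algorithms secures both. For unrestricted objectives ($c=1$) we only match $1/2$, as [7] requires.

The main algorithmic difficulty is that a score is useful only if about $k$ elements are accepted, and no threshold on a grid need achieve this. Our first algorithm mixes two fractional solutions under a concave extension of $f$. It borrows fractional thresholding from [15], Poisson rounding from [16] and the mixing of Lagrangian solutions from [17]. Its scores are in the spirit of [14].

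A general $f$ has no such extension, so our second algorithm explores a tree of threshold changes. Trees of partial solutions appear in [6, 18]. Batches that pay for skipped optimal elements, under a rule that refers to the optimum, appear in [8]. We find a good branch by a quadratic drift argument from queueing theory [22].

Our hard streams hide one optimal element in each block, as in [7, 19]. Their parameters come from the same expression (3) that defines the scores, which is why the bounds meet.

## 2 Scored Sieves

We first describe an algorithm for feature-based objectives and then one for objectives given by a value oracle. The bounds follow in Section 2.3, and the proofs are in the appendix.

Both algorithms run the $1/4$-approximation of [5] on the side and let $w$ be the largest value it has reached. Thus $w$ never decreases, and $\mathrm{OPT}/4\le w\le\mathrm{OPT}$ at all times. On each arrival, $w$ is updated first. We assume $\mathrm{OPT}>0$, since otherwise any output is optimal.

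### 2.1 Reserve Sieve

Let $\varphi:[0,\infty)\to[0,\infty)$ be concave, non-decreasing and not identically zero, with $\varphi(0)=0$. Each element $v$ arrives with affinities $\omega_{v,u}\ge0$ to a finite set $\mathcal U$ of features, and
$$f(S)=\sum_{u\in\mathcal U}\varphi(c_u(S)),\qquad c_u(S)=\sum_{v\in S}\omega_{v,u}.$$
We consider two settings. Each has a set $\mathcal L$ of possible positive loads, and each load $s\in\mathcal L$ has a *grain* $\hat s$.

- **Binary setting.** Affinities are $0$ or $1$, and $\varphi$ is arbitrary. Here $\mathcal L=\{1,2,\dots\}$ and $\hat s=1$.
- **Real setting.** Affinities are arbitrary, and $\varphi(z)=\beta z+\int_0^\infty(1-e^{-\theta z})\,\mu(d\theta)$ for some $\beta\ge0$ and measure $\mu$. This includes $z^p$ for $0<p<1$ and $\log(1+z)$. Here $\mathcal L=(0,\infty)$ and $\hat s=s$.

A *schedule* is a step function $s(t)$ with finitely many steps that takes values in $\mathcal L$ on some interval $[0,L)$, $L>0$, and is zero elsewhere. It defines a Poisson jump process $X_t$ that starts at $0$ and, at times $t<L$, jumps by $\hat s(t)$ at rate $s(t)/\hat s(t)$. Put $h(t)=\mathbb E\varphi(X_t)$, with $h(t)=0$ for $t\le0$. Define
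$$\alpha_\varphi=\inf_{\text{schedules }s}\ \frac{\int_0^\infty e^{-t}h(t)\,dt}{\int_0^\infty e^{-t}\varphi(s(t))\,dt}.\tag{3}$$
The constant depends on the setting as well as on $\varphi$. Long constant schedules and Jensen's inequality give $\alpha_\varphi\le1$.

Let $\nu$ be a finitely supported nonnegative vector indexed by the positive affinities $\sigma$, and let $\mathbf 1_\sigma$ denote a unit vector. With independent Poisson variables, put
$$H(\nu)=\mathbb E\,\varphi\Big(\sum_\sigma\sigma\cdot\mathrm{Poi}(\nu_\sigma)\Big).$$
Fix an integer $m\ge2$, and set $\delta=1/m$ and $\alpha=e^{-\delta}\alpha_\varphi$. A feature with reserve $R$ gives affinity $\sigma$ the score
$$\psi(R,\sigma)=\sup_{s\in\mathcal L,\ s\ge\sigma}\ \frac{\sigma}{s}\big(\alpha\varphi(s)-R\big).\tag{4}$$
This is finite, nonnegative and non-increasing in $R$. For the square root in the real setting, it equals $\alpha\sqrt\sigma-R$ if $\alpha\sqrt\sigma\ge2R$, and $\alpha^2\sigma/(4R)$ otherwise.

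> **Algorithm 1 (reserve sieve).** Keep one run for each power $\tau$ of $1+\delta$ in $[\delta w/k,\,4mw]$. A run has a vector $x\in[0,1]^V$ and a state $(\nu_u,P_u)$ for each feature, all initially zero. The reserve of $u$ is $R_u=H(\nu_u)-P_u$. The run is *frozen*, and does nothing more, once $|x|=\sum_vx_v$ reaches $mk$.
>
> When $v$ arrives, each run repeats the following at most $m$ times.
> 1. Compute $a=\sum_{u:\,\omega_{v,u}>0}\psi(R_u,\omega_{v,u})$. If $a<\tau$, stop processing $v$.
> 2. Add $\delta$ to $x_v$. For each $u$ with $\sigma=\omega_{v,u}>0$, add $\delta\psi(R_u,\sigma)$ to $P_u$, and then add $\delta\mathbf 1_\sigma$ to $\nu_u$.
>
> When a summary is requested:
>
> 3. If every run has $|x|\le k$, let $y$ be the vector of the smallest threshold.
> 4. Otherwise, take the largest $\tau$ whose vector $x$ has $|x|>k$, and the vector $x'$ of threshold $(1+\delta)\tau$. Let $y$ be their convex combination with $|y|=k$.
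> 5. Return a randomized pipage rounding of $y$.

Line 5 uses the following result [20]. If $y\in[0,1]^V$ and $|y|\le k$, pipage rounding returns at most $k$ elements from the support of $y$. Their expected value is at least that of the random set containing each $v$ independently with probability $y_v$.

A run needs to store only the support of $x$, in arrival order, and the values $x_v$. The feature states can be recomputed from these. We assume that $\alpha_\varphi$, $H$ and $\psi$ are evaluated exactly, and we make no claim about the running time of this algorithm.

### 2.2 Guided Sieve

For a general objective, the score is the marginal gain of a second function. Let $0<\alpha\le1$. A normalized monotone submodular function $g$ is an **$\alpha$-guide** for $f$ if, for all sets $S$ and $O$,
$$f(S)-g(S)+\sum_{o\in O}g(o\,|\,S\setminus o)\ \ge\ \alpha f(O).\tag{5}$$
Taking $O=\emptyset$ shows that $g\le f$. Every $f$ has the $1/2$-guide $f/2$, and Section 3 gives better guides. Condition (5) is a set-function analogue of the utility design constraints in [12].

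Fix an integer $r\ge3$ and put $b=\max\{1,\lfloor k/r^4\rfloor\}$.

> **Algorithm 2 (guided sieve).** Keep one tree for each power $z$ of two in $[w,\,4kr^2w]$, and give it the unit $\eta=z/(kr^2)$. Each node carries a set $C$. The root carries $\emptyset$.
>
> 1. When a node $C$ of depth at most $4r^4$ is created, it opens an empty *batch* for each level $j=1,\dots,r^6$.
> 2. An open batch $B$ of level $j$ examines each later element $v$ and accepts it if $g(v\,|\,C\cup B)\ge j\eta$.
> 3. When $|B|=b$, the batch closes and creates the child $C\cup B$.
>
> When a summary is requested:
>
> 4. Form every union of at most $5r^4$ batches, open or closed, of a single tree.
> 5. Trim each union to at most $k$ elements by repeatedly deleting the element whose removal lowers $f$ least. Return the best result.

### 2.3 Approximation Bound

The analysis of Algorithm 1 uses the extension
$$F(x)=\sum_{u\in\mathcal U}H\Big(\sum_{v:\,\omega_{v,u}>0}x_v\mathbf 1_{\omega_{v,u}}\Big).$$
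We start with its basic properties.

**Lemma 1.** *In both settings:*

1. *the partial derivatives of $H$ are positive and non-increasing in $\nu$;*
2. *$H\big(\nu+\frac{\lambda\sigma}{\sigma'}\mathbf 1_{\sigma'}\big)\le H(\nu+\lambda\mathbf 1_\sigma)$ for $\sigma'\ge\sigma$ and $\lambda\ge0$;*
3. *$H$ and $F$ are concave;*
4. *if $y\in[0,1]^V$ and $|y|\le k$, the rounded set $S$ satisfies $F(y)\le\mathbb Ef(S)\le\mathrm{OPT}$.*

The next lemma explains definition (3). A sequence of steps that exhausted a reserve would yield a schedule with ratio below $\alpha_\varphi$.

**Lemma 2.** *No reserve $R_u$ ever decreases. In particular, $R_u\ge0$.*

**Lemma 3.** *A run with threshold $\tau$ that starts at the beginning of the stream always has $F(x)\ge\tau|x|$. Unless it is frozen, it also has*
$$F(x)-\tau|x|\ \ge\ \alpha\,\mathrm{OPT}-\tau k.$$

These lemmas lead to the first bound.

**Theorem 1.** *In both settings, for every order and at every time, Algorithm 1 stores $O(km^3\log m)$ elements and returns a feasible set $S$ with*
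$$\mathbb Ef(S)\ge(\alpha_\varphi-3/m)\,\mathrm{OPT}.$$

The second bound needs no feature representation.

**Theorem 2.** *Let $g$ be an $\alpha$-guide for $f$. For every order and at every time, Algorithm 2 stores at most $k\cdot2^{O(r^4\log r)}$ elements and deterministically returns a feasible set $S$ with*
$$f(S)\ge(\alpha-10/r)\,\mathrm{OPT}.$$
*It makes $O_r(\log 2k)$ queries to $f$ and $g$ per arrival, apart from those used to maintain $w$, and $O_r(k^2\log 2k)$ queries per summary.*

The matching hardness result holds even with explicit affinities and unlimited computation. An algorithm outputs positions in the stream.

**Theorem 3.** *Fix $\varphi$ in either setting and $\varepsilon\in(0,1)$. Let $k$ be sufficiently large, and let $n$ be a sufficiently large multiple of $k$. Every randomized one-pass algorithm with at most $\varepsilon^2n/(16k^3)$ bits of memory has a stream of length $n$ on which*
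$$\mathbb Ef(S)<(\alpha_\varphi+\varepsilon)\,\mathrm{OPT}.$$
*The stream has $O_{k,\varepsilon,\varphi}(\log n)$ features, and its affinities lie in a finite set that depends only on $\varphi$ and $\varepsilon$.*

**Remarks.** For fixed $k$, an element of the hard stream fits in $O(\log n)$ bits. So Theorem 3 also covers value-oracle algorithms that query only the elements they hold. To beat $\alpha_\varphi$ by a constant, they need $\Omega(n/\log n)$ stored elements or words.

## 3 Summarization Objectives

We now evaluate the bounds on three classes. Call $\rho$ the *optimal factor* of a class if, for every $\varepsilon>0$, the factor $\rho-\varepsilon$ is attainable with $O_\varepsilon(k)$ stored elements, while $\rho+\varepsilon$ is impossible in the sense of Theorem 3.

### 3.1 Bounded Curvature

A function has curvature at most $c$ if $f(v|S)\ge(1-c)f(v)$ for all $v\notin S$. Every monotone submodular function satisfies this for some $c\in[0,1]$.

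**Corollary 1.** *For functions of curvature at most $c$, given by a value oracle, the optimal factor is $1-c/2$.*

The algorithm need not know $c$. It can run one copy for each guess in $\{0,1/r,\dots,1\}$, discard any copy that exceeds the memory bound, and return the best summary.

### 3.2 Saturated Coverage

**Corollary 2.** *Let $\ell\ge1$ be an integer. For $f(S)=\sum_u\min\{c_u(S),B_u\}$ with given real affinities $0\le\omega_{v,u}\le B_u/\ell$, the optimal factor is $1-(1+1/\ell)^{-\ell}$.*

These factors start at $1/2$, equal $5/9$ at $\ell=2$, and tend to $1-1/e$. They span the range considered in [1], with no condition on the order.

### 3.3 Power Features

Let $d_1<d_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. The variable $D_p=\sum_ie^{-d_i/p}$ has the generalized Dickman distribution with parameter $p$.

**Corollary 3.** *For $f(S)=\sum_uc_u(S)^p$ with $0<p<1$ and arbitrary nonnegative affinities, the optimal factor is $\mathbb E[D_p^{\,p}]$. For $p=1/2$,*
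$$0.6047<\mathbb E\sqrt{D_{1/2}}<0.6052.$$

On the objective of [1], therefore, every order allows a factor above $0.6$, and no small-memory algorithm can guarantee $1-1/e$.

## 4 Conclusion

We determined the best one-pass factor for bounded curvature, saturated coverage and two broad families of feature-based objectives. The guarantees hold for every order, with memory linear in $k$. The memory of the reserve sieve is polynomial in $1/\varepsilon$, while that of the guided sieve is exponential. We leave open whether $1-c/2-\varepsilon$ is attainable for all functions of curvature $c$ with $k\cdot\mathrm{poly}(1/\varepsilon)$ stored elements.

## A Proof of Lemma 1

Let $X=\sum_\sigma\sigma\,\mathrm{Poi}(\nu_\sigma)$. Differentiating the Poisson probabilities gives
$$\partial_\sigma H(\nu)=\mathbb E[\varphi(X+\sigma)-\varphi(X)].$$
This is at least $\Pr[X=0]\,\varphi(\sigma)>0$. It is non-increasing in $\nu$, because $X$ increases stochastically with $\nu$ and $\varphi$ is concave. This proves part 1.

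Concavity of $\varphi$ also makes $\partial_\sigma H/\sigma$ non-increasing in $\sigma$. Along the segment from the left argument in part 2 to the right one, the derivative of $H$ is $\lambda\sigma(\partial_\sigma H/\sigma-\partial_{\sigma'}H/\sigma')\ge0$. This proves part 2.

In the binary setting $H$ has one variable, so part 1 implies that it is concave. In the real setting,
$$H(\nu)=\beta\sum_\sigma\sigma\nu_\sigma+\int_0^\infty\Big(1-\exp\Big(-\sum_\sigma\nu_\sigma(1-e^{-\theta\sigma})\Big)\Big)\mu(d\theta),$$
which is concave. Since $F$ is a sum of compositions of $H$ with linear maps, part 3 follows.

For part 4, a concave function $\chi$ satisfies $\chi(j)\le\chi(0)+j(\chi(1)-\chi(0))$ at integers $j\ge0$. Hence $\mathbb E\chi(\mathrm{Poi}(p))\le\mathbb E\chi(\mathrm{Bernoulli}(p))$ for $p\in[0,1]$. Replace the variables one at a time in
$$F(y)=\sum_u\mathbb E\,\varphi\Big(\sum_v\omega_{v,u}\mathrm{Poi}(y_v)\Big).$$
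This shows that $F(y)$ is at most the expected value of independent rounding, which is at most $\mathbb Ef(S)$ by [20]. ∎

## B Proof of Lemma 2

Fix a feature. We first show that its reserve is nonnegative after *any* finite sequence of updates as in line 2, whether or not the algorithm would perform them.

Let the affinities be $\sigma_1,\dots,\sigma_I$, and let $H_i$, $P_i$ and $R_i=H_i-P_i$ be the values after $i$ updates. Fix $\gamma>0$, and choose $s_i\ge\sigma_i$ in $\mathcal L$ that attains $\psi(R_{i-1},\sigma_i)$ to within $\gamma$. With $\delta_i=\delta\sigma_i/s_i\le\delta$, we have
$$P_i\le(1+\delta_i)P_{i-1}+\delta_i\big(\alpha\varphi(s_i)-H_{i-1}\big)+\gamma.$$
Put $t_i=\sum_{l\le i}\ln(1+\delta_l)$. Then $\delta_ie^{-t_i}=e^{-t_{i-1}}-e^{-t_i}$, so
$$e^{-t_i}P_i-e^{-t_{i-1}}P_{i-1}\le\int_{t_{i-1}}^{t_i}e^{-t}\big(\alpha\varphi(s_i)-H_{i-1}\big)\,dt+\gamma.\tag{6}$$

Consider the schedule that equals $s_i$ on $[t_{i-1},t_i)$. In this interval its process makes jumps of size $\hat s_i\ge\sigma_i$. Their number is Poisson with mean
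$$(t_i-t_{i-1})\,s_i/\hat s_i\le\delta\sigma_i/\hat s_i.$$
Parts 1 and 2 of Lemma 1, applied to one interval at a time, give $h(t_i)\le H_i$. The function $h$ is non-decreasing, and $t_i-t_{i-1}\le\delta$. Hence $h(t-\delta)\le H_{i-1}$ on $[t_{i-1},t_i]$, and $h(t-\delta)\le H_I$ for all $t$.

By (3) and the choice $\alpha=e^{-\delta}\alpha_\varphi$,
$$\alpha\int_0^\infty e^{-t}\varphi(s(t))\,dt\le e^{-\delta}\int_0^\infty e^{-t}h(t)\,dt=\int_0^\infty e^{-t}h(t-\delta)\,dt.$$
Summing (6) therefore gives
$$e^{-t_I}P_I\le\int_{t_I}^\infty e^{-t}h(t-\delta)\,dt+I\gamma\le e^{-t_I}H_I+I\gamma.$$
Since $t_I\le I\delta$, letting $\gamma\to0$ proves $R_I\ge0$.

Now suppose that an update with affinity $\sigma$ lowers the reserve by $d>0$. Continue with the same affinity indefinitely. The increments of $H$ do not increase, by Lemma 1. The score $\psi(R,\sigma)$ does not decrease as $R$ falls. By induction, every further update lowers the reserve by at least $d$. The reserve eventually becomes negative, a contradiction. ∎

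## C Proof of Lemma 3

We have $F(x)=\sum_uR_u+\sum_uP_u$, and $\sum_uP_u$ is $\delta$ times the total score of the accepted steps. Each of these scores is at least $\tau$, so Lemma 2 gives $F(x)\ge\tau|x|$.

Suppose the run is not frozen. For $o\in S^*$, let $a_o$ be the smallest score computed for $o$. If $a_o\ge\tau$, then all $m$ steps of $o$ were accepted, each with score at least $a_o$. Therefore
$$\sum_uP_u-\tau|x|\ \ge\sum_{o\in S^*}\max\{a_o-\tau,0\}\ \ge\sum_{o\in S^*}a_o-\tau k.\tag{7}$$

When $a_o$ was computed, the reserve of $u$ was at most its current value $R_u$. If $\omega_{o,u}>0$, then $s=c_u(S^*)$ is admissible in (4). So feature $u$ contributed at least
$$\frac{\omega_{o,u}}{c_u(S^*)}\big(\alpha\varphi(c_u(S^*))-R_u\big)$$
to $a_o$. Sum over $o$ and $u$, using $R_u\ge0$ for the features that $S^*$ misses. This gives $\sum_oa_o\ge\alpha\,\mathrm{OPT}-\sum_uR_u$. Substituting into (7) completes the proof. ∎

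## D Proof of Theorem 1

*Late starts.* After its first accepted step, a run has $\tau/m\le F(x)\le\mathrm{OPT}\le4w$. So a run started at the beginning accepts nothing while $\tau>4mw$. Starting it when $\tau$ enters the maintained range gives the same state, and Lemma 3 applies to every maintained run.

*Memory.* The size $|x|$ grows in steps of $1/m$. If it ever reaches $k$, then at that moment $\tau k\le F(x)\le\mathrm{OPT}$. Hence a run with $\tau>\mathrm{OPT}/k$ has $|x|<k$, and therefore $|x|\le\mathrm{OPT}/\tau$. A run stores at most $m|x|$ elements, so by a geometric sum these runs store $O(m^2k)$ in total. There are $O(m\log m)$ other runs, and each stores at most $m^2k$ elements.

*Value.* In line 3 the chosen run is not frozen and has $\tau k\le(1+\delta)\delta w$. Lemma 3 gives $F(y)\ge(\alpha-2\delta)\mathrm{OPT}$.

In line 4 we have $\tau\le\mathrm{OPT}/k$. Thus $\tau'=(1+\delta)\tau\le4mw$ is maintained, and its run has $|x'|\le k$. Write $y=px+(1-p)x'$ and $\Lambda=\alpha\,\mathrm{OPT}-\tau'k\le\mathrm{OPT}$. Lemma 3 gives $F(x')-\tau|x'|\ge\Lambda$. For $x$ there are two cases.

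- If its run is not frozen, then $F(x)-\tau|x|\ge\Lambda$.
- If its run is frozen, then $F(x)-\tau|x|\ge0$, and $p\le\delta$ because $p\,mk\le|y|=k$.

In both cases, concavity gives
$$F(y)\ge\tau k+\Lambda-\delta\,\mathrm{OPT}\ge(\alpha-2\delta)\mathrm{OPT}.$$
Finally, $\alpha\ge\alpha_\varphi-\delta$ and $\mathbb Ef(S)\ge F(y)$. ∎

## E Proof of Theorem 2

Submodularity gives $\sum_{v\in S}f(v|S\setminus v)\le f(S)$. Each deletion in line 5 therefore keeps at least a fraction $1-1/|S|$ of the value. So trimming keeps a fraction $\min\{1,k/|S|\}$, and
$$f(S)\le\max\{1,|S|/k\}\,\mathrm{OPT}.\tag{8}$$

*Resources.* While $z>4kr^2w$, we have $\eta>\mathrm{OPT}\ge g(v)$ for every element seen, so the tree would accept nothing. Each maintained tree may thus be regarded as started at the beginning.

A tree has at most $K=2^{O(r^4\log r)}$ batches. Each has $|B|\le k$, so $|B|\eta\le g(B)\le f(B)\le4w$. Summing $|B|\le4kr^2w/z$ over the scales $z\ge w$ gives at most $8kr^2K$ stored elements. There are $O(\log(kr))$ trees, which gives the query bounds.

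*Goal.* Fix the tree with $\mathrm{OPT}\le z<2\,\mathrm{OPT}$. We find a union $S$ of at most $5r^4$ of its batches such that
$$|S|\le(1+4/r)k,\qquad g(S)\ge\sum_{o\in S^*}g(o|S\setminus o)-3z/r.\tag{9}$$
Then (5) gives $f(S)\ge(\alpha-6/r)\mathrm{OPT}$, and trimming leaves at least $(\alpha-10/r)\mathrm{OPT}$.

**Case 1: $k<r^4$.** Here $b=1$. Take the elements $o\in S^*$ in arrival order, starting at the root. We maintain a node $C$ that was created before $o$ arrives.

Let $j=\lfloor g(o|C)/\eta\rfloor\le kr^2\le r^6$. If $j=0$, stay at $C$. Otherwise, the level-$j$ batch of $C$ accepts an element no later than $o$, and we move to the resulting child. Either way, the value of $g$ rises by at least $g(o|C)-\eta$.

Let $S$ be the last node. The node used for $o$ is contained in $S\setminus o$, so $g(o|C)\ge g(o|S\setminus o)$. Since $|S|\le k$ and $k\eta=z/r^2$, (9) follows.

**Case 2: $k\ge r^4$.** Here $k/(2r^4)\le b\le k/r^4$. We walk through the final tree, keeping a node $C$, an integer $Q$ and a side set $E$. Initially $C=E=\emptyset$ and $Q=0$, and all elements of $S^*$ are *pending*. During the walk, each is *settled* once and given a nonnegative charge.

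At each step, let $j=1+\lfloor Q/b\rfloor$ and $\tau=j\eta$. Let $B$ be the level-$j$ batch of $C$, and let $\mathcal N$ be the set of pending elements that it examined and rejected.

- **(a)** If $|\mathcal N|\ge rb$, settle $rb$ elements of $\mathcal N$ with charge $\tau$ each. Add $B$ to $E$, keep $C$, and put $d=-rb$.
- **(b)** If $|\mathcal N|<rb$, let $d$ be the number of non-pending elements of $B$ (including those outside $S^*$) minus $|\mathcal N|$. Settle the elements of $\mathcal N$ with charge $\tau$ each. Settle each pending element of $B$ with charge equal to its $g$-gain on acceptance. Replace $C$ by $C\cup B$.

Then replace $Q$ by $Q'=\max\{Q+d,0\}$. The walk stops after a step (b) whose batch is still open.

By induction, all pending elements arrive after the current node was created. An open batch has examined all of them, so nothing is pending when the walk stops.

We must check that the required batches exist. Since $Q\ge\sum d$ and at most $k$ elements are settled, after every step
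$$|C|\le k+Q,\qquad\sum|d|\le|C|+k\le2k+Q.\tag{10}$$
In each step, the increase of $g(C)$ minus the new charges is at least $\tau d$. Moreover $|\tau-\eta Q/b|\le\eta$, $|d|\le rb$ and $Q'^2\le(Q+d)^2$. Hence
$$\tau d\ge\frac{\eta}{2b}\big(Q'^2-Q^2-d^2\big)-\eta|d|\ge\frac{\eta}{2b}\big(Q'^2-Q^2\big)-\eta r|d|.$$
Sum over the steps so far, and write $q=Q/k$. By (10) and $b\le k/r^4$,
$$g(C)-\sum\text{charges}\ \ge\ z\Big(\frac{r^2q^2}{2}-\frac{2+q}{r}\Big).\tag{11}$$

By (8) and (10), $g(C)\le f(C)\le(1+q)z$. So (11) implies $r^2q^2/2\le2+2q$, which forces $q<3/r\le1$. It follows that $C$ has depth at most $2k/b\le4r^4$, and that the next level is at most $1+6r^3\le r^6$. Thus the next batch always exists.

There are at most $k/(rb)\le2r^3$ steps (a) and at most $4r^4+1$ steps (b). The walk therefore stops within $5r^4$ steps. The set $S=C\cup E$ has at most $k+3k/r+k/r$ elements.

The charge of $o$ is at least its $g$-gain when it was examined by the batch that settled it. That gain was measured against earlier elements, all of which lie in $S$. So the charge is at least $g(o|S\setminus o)$. Now (11), $q\le1$ and $g(S)\ge g(C)$ give (9). ∎

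## F Proof of Theorem 3

We may assume $\alpha_\varphi+\varepsilon\le1$.

**Parameters.** Choose a schedule whose ratio in (3) is at most $\alpha_\varphi+\varepsilon/8$. Let $T$ be exponential with mean one, and put $A=\mathbb E\varphi(s(T))$. Refine the steps into *stages* $[t_{i-1},t_i)$ of length at most a small $\zeta>0$. If stage $i$ has value $s_i$, put
$$\sigma_i=\hat s_i,\qquad y_i=s_i/\sigma_i\in\{1,2,\dots\},\qquad\lambda_i=y_i\big(1-e^{-(t_i-t_{i-1})}\big).$$
For a nonnegative vector $\xi$ indexed by the stages, define
$$\Phi(\xi)=\mathbb E_T\,H\Big(\sum_{i:\ t_{i-1}\le T}\xi_i\lambda_i\mathbf 1_{\sigma_i}\Big).$$
Since $\lambda_i\le y_i(t_i-t_{i-1})$, for sufficiently small $\zeta$ we have
$$\Phi(1,\dots,1)\le\mathbb Eh(T+\zeta)\le e^\zeta\,\mathbb Eh(T)\le(\alpha_\varphi+\varepsilon/4)A.\tag{12}$$

By Lemma 1, $\Phi$ is concave, and its gradient $\pi$ at $(1,\dots,1)$ is positive. Choose integers $k_i$ with sum $k$ such that $k_i/k\to\pi_i/\sum_l\pi_l$ as $k\to\infty$. For large $k$ we have $k_i>y_i$. Put $p_i=\lambda_i/k_i$.

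**The stream.** There are $k$ blocks of $N=n/k$ elements each. The first $k_1$ blocks belong to stage 1, the next $k_2$ to stage 2, and so on. Each feature $u$ draws an independent copy $T_u$ of $T$, and is *alive* in stage $i$ if $T_u\ge t_{i-1}$.

- An *ordinary* element of stage $i$ has affinity $\sigma_i$ to each alive feature independently with probability $p_i$.
- Block $a$ has one *special* element $Z_a$, at an independent uniform position $J_a$. Each feature with $T_u\in[t_{i-1},t_i)$ independently picks a uniform $y_i$-subset of the $k_i$ special elements of stage $i$. These have affinity $\sigma_i$ to it.

The remaining positions hold independently drawn ordinary elements, and all unspecified affinities are zero.

**The gap.** The $k$ special elements give feature $u$ the load $s(T_u)$. Their expected value per feature is therefore $A$.

Condition on the positions $J_a$. Fix a set with $n_i$ ordinary elements from stage $i$, where $\sum_in_i\le k$, and put $\xi_i=n_i/k_i$. By concavity,
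$$\Phi(\xi)-\Phi(1,\dots,1)\le\sum_i\pi_i(\xi_i-1)\le k\max_i\frac{\pi_i}{k_i}-\sum_i\pi_i,$$
and the right side tends to zero as $k\to\infty$.

Let $\kappa=1/(1-\max_ip_i)$, which tends to one. A $\mathrm{Bernoulli}(p_i)$ variable is stochastically dominated by $\mathrm{Poi}(\kappa p_i)$. So the expected value of the fixed set per feature is at most $\Phi(\kappa\xi)\le\kappa\Phi(\xi)$. By (12), this is at most $(\alpha_\varphi+0.3\varepsilon)A$ for large $k$.

The contributions of different features are independent and lie in $[0,\varphi(k\max_i\sigma_i)]$. Apply Hoeffding's inequality to the special set and to each of the at most $(n+1)^k$ feasible ordinary sets. With $O_{k,\varepsilon,\varphi}(\log n)$ features, the following holds with probability at least $1-\varepsilon/8$:
$$\mathrm{OPT}>0,\ \text{ and every feasible set of ordinary elements has value at most }(\alpha_\varphi+\varepsilon/3)\mathrm{OPT}.\tag{13}$$

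**The algorithm misses the special elements.** Fix the coins of an algorithm with $M$ bits of memory. Let $W$ consist of all $T_u$, $Z_a$ and $J_a$. In *hybrid* $a$, we draw $W$ as above, but fill blocks $1,\dots,a$ entirely with ordinary elements. Hybrid $0$ is the true stream.

We compare hybrids $a-1$ and $a$. Let block $a$ belong to stage $i$, and let $G$ record which features are alive in stages $1,\dots,i$. Given $G$, the element $Z_a$ has the law of an ordinary element. Indeed, by memorylessness, it meets each alive feature independently with probability
$$\big(1-e^{-(t_i-t_{i-1})}\big)\,y_i/k_i=p_i.$$
The earlier blocks contain only ordinary elements, so given $G$ they are independent of $W$.

Condition on $G$ and on the memory state before block $a$. In both hybrids, the block is an i.i.d. sequence $Y=(Y_1,\dots,Y_N)$ independent of $J_a$, and the next state $\Pi$ is a function of $Y$. In hybrid $a-1$ we have $Z_a=Y_{J_a}$. In hybrid $a$, the element $Z_a$ is an independent sample. The Kullback–Leibler divergence between the two laws of $(J_a,Z_a,\Pi)$ is therefore
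$$\frac1N\sum_{l=1}^NI(Y_l;\Pi)\le\frac{I(Y;\Pi)}{N}\le\frac{M\ln2}{N}.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{M/N}$.

Given $(J_a,Z_a)$, the rest of $W$ is independent of $Y$ and has the same law in both hybrids. The later blocks are generated from $W$ in the same way. So the two laws of the pair consisting of $W$ and the output are also within distance $\sqrt{M/N}$.

In hybrid $k$ the output is independent of the positions $J_a$, so it contains one of them with probability at most $k/N$. In the true stream, for $M\le\varepsilon^2N/(16k^2)$ and large $N$, this probability is at most
$$k\sqrt{M/N}+k/N\le\varepsilon/4+\varepsilon/8.$$

Together with (13), the expected ratio $f(S)/\mathrm{OPT}$ is at most $\alpha_\varphi+\varepsilon/3+\varepsilon/2$, where we read $0/0$ as $1$. Averaging over the coins and then fixing a stream proves the theorem. ∎

## G Proof of Corollary 1

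Following [10], write $f=f_0+l$ with $l(S)=(1-c)\sum_{v\in S}f(v)$. The curvature assumption makes $f_0$ monotone and submodular. Take $g=f_0/2+l$. (Halving the submodular part also appears in [21], for objectives with linear costs.) The left side of (5) is
$$\tfrac12f_0(S)+\tfrac12\sum_{o\in O}f_0(o|S\setminus o)+l(O)\ \ge\ \tfrac12f_0(S\cup O)+l(O)\ \ge\ \tfrac12\big(f(O)+l(O)\big).$$
Since $l(O)\ge(1-c)f(O)$, the function $g$ is a $(1-c/2)$-guide, and Theorem 2 applies.

For hardness, take $\varphi(z)=(1-c)z+c\min\{z,1\}$ in the binary setting. The resulting objectives have curvature at most $c$. Use the schedule $s=1$ on $[0,L)$, for which $h(t)=(1-c)t+c(1-e^{-t})$ when $t\le L$. As $L\to\infty$, the ratio in (3) tends to $1-c/2$. Apply Theorem 3. ∎

## H Proof of Corollary 2

Condition (5) is preserved by nonnegative linear combinations. So it suffices to treat one feature with cap $\ell$ and affinities in $[0,1]$.

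Put $\rho=1+1/\ell$ and $\alpha=1-\rho^{-\ell}$. Let $\Gamma$ be the piecewise linear function with $\Gamma(0)=0$ and slope $\max\{1-\rho^{j-\ell},0\}$ on $[j,j+1]$. It is concave and non-decreasing, so $g(S)=\Gamma(c_u(S))$ is monotone and submodular. Define
$$R(x)=\min\{x,\ell\}-\Gamma(x)\ge0,\qquad a(x)=\Gamma(x+1)-\Gamma(x)\ge0.$$
For integers $0\le j\le\ell$,
$$R(j)=\sum_{i=0}^{j-1}\rho^{i-\ell}=\ell\big(\alpha-a(j)\big).$$
Both $R$ and $a$ are linear between integers and constant beyond $\ell$. Hence $R(x)+\ell a(x)=\alpha\ell$ for all $x\ge0$.

Let $x=c_u(S)$ and $y=c_u(O)$. By concavity, $g(o|S\setminus o)\ge\omega_{o,u}\,a(x)$. So the left side of (5) is at least
$$R(x)+y\,a(x)\ge\frac{\min\{y,\ell\}}{\ell}\big(R(x)+\ell a(x)\big)=\alpha\min\{y,\ell\}.$$
Thus $g$ is an $\alpha$-guide, and Theorem 2 applies.

For hardness, take $\varphi(z)=\min\{z,\ell\}$ in the binary setting and the schedule $s=\ell$ on $[0,L)$. Let $T$ be an independent exponential time of mean one. As $L\to\infty$, we have $\Pr[X_T\ge j]\to\rho^{-j}$. The ratio in (3) therefore tends to $\frac1\ell\sum_{j=1}^\ell\rho^{-j}=\alpha$. Apply Theorem 3. ∎

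## I Proof of Corollary 3

By Theorems 1 and 3, it suffices to compute $\alpha_\varphi$ for $\varphi(z)=z^p$ in the real setting. Write $D=D_p$.

*Lower bound.* Fix a schedule, and let $A=\int_0^\infty e^{-t}s(t)^p\,dt$. Jumps occur at rate one, so for each $t$ the variable $X_t$ has the law of $\sum_is(t-d_i)$. By Hölder's inequality,
$$\Big(\sum_is(t-d_i)\Big)^p\ge D^{p-1}\sum_is(t-d_i)^p\,e^{-d_i(1-p)/p}.$$
Also $\int_0^\infty e^{-t}s(t-d_i)^p\,dt=e^{-d_i}A$. Integrating against $e^{-t}$ and taking expectations gives
$$\int_0^\infty e^{-t}h(t)\,dt\ge A\,\mathbb E\Big[D^{p-1}\sum_ie^{-d_i/p}\Big]=A\,\mathbb ED^p.$$

*Upper bound.* Choose a schedule with $e^{t/p}\le s(t)\le(1+\gamma)e^{t/p}$ on $[0,L)$. Then $A\ge L$ and $h(t)\le(1+\gamma)e^{\min\{t,L\}}\mathbb ED^p$. Its ratio is at most $(1+\gamma)(1+1/L)\mathbb ED^p$. Letting $\gamma\to0$ and $L\to\infty$ shows that $\alpha_\varphi=\mathbb ED^p$.

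*The case $p=1/2$.* Splitting off the first point gives $D=e^{-2d_1}(1+D')$, where $D'$ is a copy of $D$ independent of $d_1$. Hence $\mathbb E\sqrt D=\frac12\mathbb E\sqrt{1+D}$. The $j$-th cumulant of $D$ is $\int_0^\infty e^{-2jt}dt=1/(2j)$, so its first four moments are $\frac12,\frac12,\frac23,\frac{13}{12}$.

These moments determine two quadrature rules for the law of $D$.

- The Gauss rule has nodes at the roots of $3x^2-5x+1$ and is exact up to degree three. It overestimates $\mathbb E\sqrt{1+D}$, because the fourth derivative of $\sqrt{1+x}$ is negative. Its value is below $1.2104$.
- The Radau rule has nodes at $0$ and at the roots of $6x^2-15x+7$, and is exact up to degree four. It underestimates, because the fifth derivative is positive. Its value is above $1.2095$.

Halving these two values gives the stated interval. ∎
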